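\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the constraint types that admit exact duals in countably infinite linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear programs with countably many variables and constraints, in which the objective and each constraint involve finitely many variables. Fix $k\ge2$ and a family $\Gamma$ of closed convex sets in at most $k$ variables. Admit as constraints all variable bounds and all translates and dilates of members of $\Gamma$, imposed on arbitrary tuples of variables, with repetitions allowed. We prove a dichotomy. If $\Gamma$ meets one of six explicit conditions, then at most $k+2$ nested limits of finite combinations of constraints close the duality gap of every feasible program. Otherwise no fixed countable number of nested limits suffices, and neither does any dual with a Borel feasible region and a Borel objective over a Polish space of multipliers. When $\Gamma$ consists of finitely many half-spaces, we determine exactly when the finite support (Haar) dual suffices for all feasible programs, and how many limits are needed when it does not.
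\end{abstract}

\end{frontmatter}

\section{Introduction}

We first fix notation and describe the duals to be compared. Let $\N=\{1,2,\dots\}$, and let $Z$ be the space of affine functions on $\R^\N$ that depend on finitely many coordinates. For finite $F\subseteq\N$, let $Z_F$ consist of those that depend only on the coordinates in $F$, and let $\pi_F$ denote projection onto these coordinates. We study the countably infinite linear program
\begin{equation}\label{eq:CILP}
\begin{array}{rl}
\inf_{x\in\R^\N} & \phi(x)\\
\text{s.t.} & a^i(x)\ge b(i)\quad\text{for all } i\in\N,
\end{array}\tag{CILP}
\end{equation}
where $\phi,a^i\in Z$ are linear. Its feasible region is $K$ and its optimal value is $v$.

Let $C_0\subseteq Z$ be the convex cone generated by the constant $1$ and the functions $a^i-b(i)$. The \emph{finite support dual} has value $\sup\{\gamma:\phi-\gamma\in C_0\}$. Basu, Martin and Ryan \cite[Lemma 2.1]{bmr14} showed that positive linear functionals on $\R^\N$ have finite support. Hence this dual coincides with the algebraic Lagrangian dual for the constraint space $\R^\N$. They also showed that a gap can sometimes be closed by the limit functional on a smaller space. Their example minimizes $x_1$ subject to $x_1+x_2/i^2\ge 2/i$ for all $i$. The inequality $x_1\ge0$ is a limit of these constraints but is not a finite combination of them.

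\paragraph{Limiting duals and Borel duals}
With infinitely many variables, an inequality obtained by one limit may be needed in another. Accordingly, define
\[
C_{\alpha+1}=\bigcup_{F\text{ finite}}\cl(C_\alpha\cap Z_F),
\]
and let $C_\alpha=\bigcup_{\beta<\alpha}C_\beta$ at limit ordinals. These are increasing convex cones of functions that are nonnegative on $K$. The \emph{limiting dual of order $\alpha$} has value
\[
v_\alpha=\sup\{\gamma:\phi-\gamma\in C_\alpha\}\le v.
\]
Order $0$ is the finite support dual. With finitely many variables, order $1$ is the classical asymptotic dual (see Duffin \cite{duffin}). Transfinite iteration of such closure operations was studied by Klee \cite{klee}.

One may instead enlarge the class of multipliers, as Anderson and Nash \cite[p.~66]{an} proposed for semi-infinite programs. Fix $\phi$ and the $a^i$. A \emph{Borel dual} consists of a Polish space $W$, a Borel set $D\subseteq\R^\N\times W$ and a Borel function $g:D\to\R$. Its value at the right-hand side $b$ is
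\[
\sup\{g(b,\psi):(b,\psi)\in D\}.
\]
This covers multipliers in $\ell_p$, $c_0$ or any other Borel sequence space, paired with the data by summation. It also allows auxiliary variables and nonlinear formulas. A dual is \emph{exact} for a program if its value is $v$.

\paragraph{Constraint types}
Fix $k\ge2$. Let $\Gamma$ be any family of nonempty closed convex sets $R\subseteq\R^m$, where $m\le k$ may depend on $R$. We call \eqref{eq:CILP} a \emph{$\Gamma$-program} if its inequalities are grouped into \emph{blocks}, each of which is a bound on one variable or describes a condition
\[
(x_{j_1},\dots,x_{j_m})\in c+tR,\qquad R\in\Gamma,\quad c\in\R^m,\quad t>0.
\]
The indices $j_1,\dots,j_m$ need not be distinct. The inequalities of a block involve only these variables, and they are finite in number when $R$ is a polyhedron. Thus $\Gamma$ prescribes the types of the constraints, while their placement, origin and scale are free. For a half-space $R$, this means a fixed row of coefficients with an arbitrary right-hand side.

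\begin{question}\label{q1}
For which $\Gamma$ is there a dual that is exact for all feasible $\Gamma$-programs, with no constraint qualification?
\end{question}

Duality theorems for countably infinite programs usually impose conditions on the individual instance, such as transversality or summability \cite{ghate,rsb}. General characterizations ask that a set built from the instance be closed in a suitable sense \cite{dgv,kkm}. For semi-infinite programs, Fourier--Motzkin elimination gives exact criteria \cite{bmr15,bmr17}, again for one instance at a time. Question~\ref{q1} asks which classes of models have a duality theory at all. It is the analogue for duality of the question that Schaefer \cite{schaefer} answered for the complexity of Boolean satisfiability. We know of no earlier classification of this kind.

Two definitions are needed for the answer. A closed convex set $R$ is \emph{rigid} if no nonzero recession direction of $R$ has a zero coordinate. Compact sets and intervals are rigid. We say that $R$ \emph{splits} if, for every recession direction $r\le0$ and all $x'\le x''$ in $R$, the point that agrees with $x''$ on $\supp r$ and with $x'$ elsewhere lies in $R$. Consider the following conditions, in which operations act coordinatewise.
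\begin{enumerate}[(T1)]
\item Every $R\in\Gamma$ is closed under the median of three points.
\item Every $R\in\Gamma$ is closed under the second smallest of $k+1$ points.
\item Every $R\in\Gamma$ is, after permuting coordinates, a product of rigid sets.
\item Every $R\in\Gamma$ is closed under the minimum of two points, and splits.
\end{enumerate}
Call $\Gamma$ \emph{tame} if $\Gamma$ or $-\Gamma=\{-R:R\in\Gamma\}$ satisfies one of them. Since (T1) and (T3) are unchanged by negation, there are six conditions in all.

The main result (Theorem~\ref{thm:main}) answers Question~\ref{q1} for limiting duals and Borel duals. If $\Gamma$ is tame, the limiting dual of order $k+2$ is exact for every feasible $\Gamma$-program, and order $k+1$ suffices for polyhedra. If $\Gamma$ is not tame, there is a family of feasible $\Gamma$-programs, differing only in their bounds, on which every Borel dual and every limiting dual of countable order fails. In particular, if some countable order works for all feasible $\Gamma$-programs, then a finite order does.

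It remains to ask when the limits can be dispensed with.

\begin{question}\label{q2}
Suppose that $\Gamma$ consists of finitely many half-spaces. When is the finite support dual exact for all feasible $\Gamma$-programs? When it is not, what is the least order that is?
\end{question}

Theorem~\ref{thm:rows} reads off both answers from the coefficients. If the longest row has $k\ge2$ entries, then the least order is $0$ or $k-1$, or no countable order works.

Several ingredients come from earlier work. The operations in (T1) and (T2) are near-unanimity operations, and the Helly-type induction in Lemma~\ref{lem:helly} is that of Baker and Pixley \cite{bp}; see also \cite{jcc}. Our case analysis by signs follows the Boolean one \cite{abisv,schaefer}. The connection between minima and rows with one positive entry goes back to Cottle and Veinott \cite{cv}. The negative result nests the vanishing coefficient in the example of \cite{bmr14} along a tree and then applies a standard reduction from descriptive set theory \cite{kechris}.

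\section{Main result}

Put $\delta=0$ if all members of $\Gamma$ are polyhedra, and $\delta=1$ otherwise.

\paragraph{Tame families}
Fix a $\Gamma$-program and let $P_n\subseteq\R^\N$ be the solution set of its first $n$ blocks. We use the following compactness argument several times. If $x^{(n)}\in P_n$ for all $n$, and each coordinate of $x^{(n)}$ is bounded in $n$, then a subsequence converges coordinatewise to a point of $K$.

For finite $F\subseteq\N$ and integers $m\ge0$, define the closed convex set
\[
L^m_F=\{u\in\R^F: f(u)\ge0\text{ for all } f\in C_m\cap Z_F\}.
\]
Here $\R^\emptyset$ is a single point.

\begin{lemma}\label{lem:basic}
Let $F\subseteq G$ be finite.
\begin{enumerate}[(i)]
\item $\pi_FK\subseteq L_F^{m+1}\subseteq L_F^m$ and $\pi_FL^m_G\subseteq L^m_F$.
\item If $L^m_F=\emptyset$, then $-1\in C_{m+1}$. If $L_F^m\neq\emptyset$, then every $f\in Z_F$ that is nonnegative on $L^m_F$ lies in $C_{m+1}$.
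\item $L_F^{m+1}=\bigcap_{H}\cl\pi_FL^m_H$, where $H$ ranges over the finite supersets of $F$.
\item $L_F^\delta\subseteq\cl\pi_FP_n$ for every $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate.

For (ii), let $f\in Z_F\setminus\cl(C_m\cap Z_F)$. Some linear functional on $Z_F$ is negative at $f$ and nonnegative on $C_m\cap Z_F$. If it is positive at the constant $1$, it is a positive multiple of evaluation at a point of $L^m_F$. This must be the case when $f=-1$. Otherwise it is the derivative in some direction $r$. Then $u+tr\in L_F^m$ for all $u\in L_F^m$ and $t\ge0$, and $f(u+tr)\to-\infty$. Both assertions follow.

For (iii), each $f\in C_{m+1}\cap Z_F$ is nonnegative on some $L_H^m$, which gives $\supseteq$. Conversely, suppose that $u\notin\cl\pi_FL_H^m$. Some $f\in Z_F$ is negative at $u$ and nonnegative on $L^m_H$, where we take $f=-1$ if $L_H^m$ is empty. By (ii), $f\in C_{m+1}$, so $u\notin L_F^{m+1}$.

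For (iv) with $\delta=0$, Fourier--Motzkin elimination describes $\pi_FP_n$ by members of $C_0\cap Z_F$. For $\delta=1$, let $H\supseteq F$ contain the variables of the first $n$ blocks. Then $L_H^0\subseteq\pi_HP_n$, and (iii) applies.
\end{proof}

The next lemma uses $w$ limits to produce bounds on all the variables, any $w$ of which can be met at once.

\begin{lemma}\label{lem:box}
Let $w\in\N$, let $F_0\subseteq F$ be finite, and let $U_j$, $j\in F$, be bounded open intervals. Suppose that
\begin{equation}\label{eq:box}
L^{\delta+w-|I|}_{F_0\cup I}\ \cap\prod_{j\in F_0\cup I}U_j\ne\emptyset
\end{equation}
for all $I\subseteq F\setminus F_0$ with $|I|\le w$. Then there are bounded open intervals $U_j$, $j\notin F$, with the following property. For every $n$ and every $I\subseteq\N$ with $|I|\le w$, some $x^{n,I}\in P_n$ satisfies $x^{n,I}_j\in U_j$ for all $j\in F_0\cup I$.
\end{lemma}

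\begin{proof}
Choose the intervals one at a time, maintaining \eqref{eq:box} for the indices treated so far. Let $j$ be the next index. Let $I$ be a set of at most $w-1$ treated indices outside $F_0$. By \eqref{eq:box}, Lemma~\ref{lem:basic}(iii) and the openness of the intervals, some point of
\[
L^{\delta+w-|I|-1}_{F_0\cup I\cup\{j\}}
\]
has its $i$-th coordinate in $U_i$ for all $i\in F_0\cup I$. There are finitely many such $I$. Choose $U_j$ to contain the $j$-th coordinates of the corresponding points.

In the end, \eqref{eq:box} holds for all $I\subseteq\N\setminus F_0$ with $|I|\le w$. The conclusion follows from Lemma~\ref{lem:basic}(i) and (iv).
\end{proof}

\begin{lemma}\label{lem:helly}
In Lemma~\ref{lem:box}, suppose also that $w\ge2$ and that each $P_n$ is closed under the second smallest of $w+1$ points. Then some $x\in K$ satisfies $x_j\in\cl U_j$ for all $j\in F$.
\end{lemma}

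\begin{proof}
We show by induction on $|I|$ that a point $x^{n,I}$ as in Lemma~\ref{lem:box} exists for every finite $I$. If $|I|>w$, choose distinct $i_0,\dots,i_w\in I$ and consider the $w+1$ points $x^{n,I\setminus\{i_l\}}$. In each coordinate $j\in F_0\cup I$, at most one of them lies outside $U_j$. Their coordinatewise second smallest therefore serves as $x^{n,I}$. Now take $I=\{1,\dots,n\}$ and apply the compactness argument.
\end{proof}

\begin{prop}\label{prop:tame}
If $\Gamma$ is tame, then $L_F^{k+\delta}=\cl\pi_FK$ for every $\Gamma$-program and every finite $F$.
\end{prop}

\begin{proof}
Replacing $x$ by $-x$ if necessary, assume that $\Gamma$ satisfies one of (T1)--(T4). Each condition holds for intervals and is preserved by translation and dilation, so it holds for the sets of all the blocks.

Let $u\in L_F^{k+\delta}$ and $\epsilon>0$. Put $F_0=F$ and $U_j=(u_j-\epsilon,u_j+\epsilon)$ for $j\in F$. Then Lemma~\ref{lem:box} applies with any $w\le k$. It suffices to find $x\in K$ with $x_j\in\cl U_j$ for $j\in F$.

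\emph{Cases (T1) and (T2).} Apply Lemma~\ref{lem:helly} with $w=2$ and $w=k$, respectively.

\emph{Case (T3).} Apply Lemma~\ref{lem:box} with $w=1$. Join two variables if they occur in a common rigid factor of some block. Call the connected components \emph{clusters}, and choose an index $j(Q)$ in each cluster $Q$. Let $x^{(n)}$ agree with $x^{n,\{j(Q)\}}$ on each $Q$. Every factor involves only one cluster, so $x^{(n)}\in P_n$. Also $x_j^{(n)}\in U_j$ if $j\in F$ or $j=j(Q)$.

Bounding one coordinate of a rigid set leaves no nonzero recession direction, and hence bounds all its coordinates. Every $j\in Q$ is linked to $j(Q)$ through finitely many factors. So $x^{(n)}_j$ is bounded in $n$, and the compactness argument applies.

\emph{Case (T4).} Let $R\subseteq\R^m$ be the set of a block. We call $1,\dots,m$ its \emph{positions}. Let $\mathcal S$ be the family of supports of the nonpositive recession directions of $R$.

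Adding directions shows that $\mathcal S$ is closed under unions. It is also closed under differences. Indeed, let $E\in\mathcal S$, let $r'\le0$ be a recession direction and let $p\in R$. Splitting the pairs $p+tr'\le p$ along $E$ shows that $r'$ remains a recession direction when its entries in $E$ are set to zero. Thus the minimal nonempty members of $\mathcal S$, which we call \emph{atoms}, are disjoint, and $\mathcal S$ consists of their unions. A position in no atom is called \emph{grounded}.

\begin{claim}\label{cl:atoms}
Let $(y^l)$ be a sequence in $R$. If $j$ is grounded, then $y_j^l$ is bounded below. If $i$ and $j$ lie in one atom and $y_i^l$ is bounded below, then so is $y_j^l$.
\end{claim}

\begin{proof}
Suppose that one assertion fails. We may assume that $y^l_j\to-\infty$. Taking minima with a fixed $p\in R$, we may also assume that $y^l\le p$. Among such counterexamples, choose one that agrees identically with $p$ in as many positions as possible.

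A subsequence of $(y^l-p)/\|y^l-p\|$ converges to a nonzero recession direction $r\le0$. Its support $E$ omits $j$. In the first case this is because $j$ is grounded, and in the second because $r_i=0$. Since $R$ splits, we may replace $y^l$ by $p$ on $E$. This gives a counterexample that agrees with $p$ in more positions, a contradiction.
\end{proof}

Now join two variables if they occupy positions in a common atom of some block. Again call the components clusters and choose $j(Q)\in Q$. A cluster is \emph{free} if none of its variables occupies a grounded position of any block. In each block, the positions occupied by a free cluster form a member of $\mathcal S$.

Apply Lemma~\ref{lem:box} with $w=k$, and fix $n$. Let $V$ be a finite set that contains $1,\dots,n$, the variables of the first $n$ blocks, and $j(Q)$ for each cluster $Q$ that it meets. With $I$ ranging over the subsets of $V$ of size at most $k$, put
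\[
z^0=\min_I x^{n,I},\qquad z^Q=\min_{I\ni j(Q)}x^{n,I}\quad(Q\text{ free},\ Q\cap V\ne\emptyset).
\]
These points lie in $P_n$. Let $x^{(n)}$ agree with $z^Q$ on each such $Q$, and with $z^0$ elsewhere.

\begin{claim}
$x^{(n)}\in P_n$.
\end{claim}

\begin{proof}
Consider one of the first $n$ blocks, with set $R$, and restrict all points to its positions. Let $Q_1,\dots,Q_h$ be the free clusters that it meets, occupying the position sets $E_1,\dots,E_h$. Since $h\le k$, we may put $x''=x^{n,I}$ with $I=\{j(Q_1),\dots,j(Q_h)\}$. Then $z^0\le z^{Q_l}\le x''$ for each $l$.

Since $R$ splits, it contains the point equal to $x''$ on $\bigcup_lE_l$ and to $z^0$ elsewhere. For each $l$, it also contains the point equal to $x''$ on $\bigcup_{l'\neq l}E_{l'}$ and to $z^{Q_l}$ elsewhere. The minimum of these $h+1$ points is the restriction of $x^{(n)}$.
\end{proof}

We have $x_j^{(n)}\in U_j$ for $j\in F$. If $j\in Q$ and $n\ge j$, the choice $I=\{j,j(Q)\}$ shows that $x_j^{(n)}\le\sup U_j$. Every cluster also has one coordinate that is bounded below in $n$. For a free cluster it is $j(Q)$, which eventually lies in $U_{j(Q)}$. For any other cluster, it is a variable in a grounded position. Claim~\ref{cl:atoms} carries the lower bound through finitely many atoms to any other variable of the cluster. The compactness argument completes the proof.
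\end{proof}

\paragraph{Families that are not tame}
Call $S\subseteq\R^m$ \emph{expressible} if it is the projection of the feasible region of a $\Gamma$-program onto $m$ distinct variables. Expressible sets are convex and include the members of $\Gamma$. They are preserved by translation, dilation, projection, countable intersection, the imposition of bounds, and the permutation or identification of coordinates. Countably many expressible constraints can be imposed in a single $\Gamma$-program by giving each its own auxiliary variables.

A \emph{row} is a finite nonempty list of nonzero real numbers. A \emph{box} is a product of compact intervals. Let $\mathcal I$ be the set of rows $a$ such that $\{x\in X:a^\top x\ge\beta\}$ is expressible for every box $X$ and every $\beta\in\R$. Let $\mathcal E$ be the set of rows $a$ of length two such that every set $\{x\in X:a^\top x=\beta\}$ is expressible.

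\begin{lemma}\label{lem:rows}
\leavevmode
\begin{enumerate}[(i)]
\item Every $R\in\Gamma$ is described by inequalities whose nonzero coefficients form rows in $\mathcal I$, together with equations whose nonzero coefficients form rows in $\mathcal E$.
\item $\mathcal I$ is closed under deleting entries, and under replacing two entries of the same sign by their sum.
\item Let $a\in\mathcal I$ and $(c_1,c_2)\in\mathcal I\cup\mathcal E$ with $a_ic_1<0$. Replacing $a_i$ by $-a_ic_2/c_1$ gives a row in $\mathcal I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is proved in \ref{ap:rows} by magnifying $R$. For (ii), fix or identify variables. For (iii), put an auxiliary variable $u$ in position $i$ and impose $c_1u+c_2x_i\ge0$, or the corresponding equation. Let $u$ range over an interval that contains all values of $-c_2x_i/c_1$. The largest possible value of $a_iu$ is then $-a_ic_2x_i/c_1$.
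\end{proof}

Constraints confined to boxes cannot create a gap on their own. We also need a way for unbounded variables to act on a bounded one. A \emph{lower switch} is a closed convex set $B\subseteq[-1,0]\times\R^m$ such that, for some $r\in\R^m$,
\begin{enumerate}[(S1)]
\item $(\omega,0)\in B$ only if $\omega=0$;
\item $(0,tr)\in B$ for all $t\ge0$, and $(-1,tr)\in B$ for all large $t$.
\end{enumerate}
An \emph{upper switch} is the negative of a lower switch.

\begin{lemma}\label{lem:switch}
Let $S\subseteq\R^G\times\R^E$ be closed and expressible, with a recession direction $(0,r)$. Suppose that
\[
(p,y)\in S,\qquad(q,y)\notin S,\qquad(q,y+r)\in S.
\]
Then a lower or an upper switch is expressible. If $q\le p$, then a lower switch is expressible.
\end{lemma}

\begin{proof}
Restrict the coordinates in $G$ to the box spanned by $p$ and $q$. Replace $p$ by the point nearest to $q$ in the fiber over $y$, and restrict again to the box spanned by $q$ and the new $p$. Every other point of this box is nearer to $q$, so the fiber over $y$ is now $\{p\}$. If $q\le p$ held originally, it still holds.

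Choose $i\in G$ with $p_i\neq q_i$ and project out the other coordinates in $G$. They are bounded, so the projection is closed. Translate $(p_i,y)$ to the origin and dilate by $1/|p_i-q_i|$. The result is a lower switch if $q_i<p_i$, and an upper switch otherwise.
\end{proof}

\begin{lemma}\label{lem:product}
If no switch is expressible, then $\Gamma$ satisfies (T3).
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 9.1]{rock}. If a nonempty closed convex set has no nonzero recession direction in the kernel of a linear map, then its image is closed, and the recession cone of the image is the image of the recession cone.

\begin{claim}\label{cl:product}
Let $S$ be nonempty, closed and expressible. Let $E$ be minimal among the supports of its nonzero recession directions, and let $G$ consist of the other coordinates. Then $S=\pi_GS\times\pi_ES$.
\end{claim}

\begin{proof}
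We use induction on $|E|$. Let $(0,r)$ be a recession direction with support $E$, and let $(p,y),(q,y')\in S$. We must show that $(q,y)\in S$. By Lemma~\ref{lem:switch}, it suffices to find $t\ge0$ with $(q,y+tr)\in S$. If $|E|=1$, the point $(q,y'+\tau r)$ has this form for large $\tau$.

Let $|E|\ge2$ and $j\in E$. Intersect $S$ with $\{x:r_jx_j\ge r_jy_j\}$ and project out coordinate $j$ to obtain an expressible set $S_j$. By minimality, neither of the unit vectors $\pm e^j$ is a recession direction of $S$. Hence $S_j$ is closed and its recession directions lift to $S$. It follows that the projection of $(0,r)$ is a recession direction of $S_j$ with minimal support $E\setminus\{j\}$.

The set $S_j$ contains the projections of $(p,y)$ and of $(q,y'+\tau r)$ for large $\tau$. By induction it contains the projection of $(q,y)$. Thus
\[
(q,\,y+s_jr_je^j)\in S\quad\text{for some } s_j\ge0.
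\]
If some $s_j$ is zero, we are done. Otherwise, average these points over $j\in E$ with weights proportional to $1/s_j$. The result is $(q,y+tr)$ with $t=(\sum_j1/s_j)^{-1}$.
\end{proof}

In Claim~\ref{cl:product}, the factor $\pi_ES$ is rigid by minimality, and $\pi_GS$ is closed and expressible. A set with no nonzero recession direction is already rigid. Induction on the number of coordinates now proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cases}
Suppose that $\Gamma$ is not tame. Then, for $\Gamma$ or for $-\Gamma$, a lower switch is expressible and $\mathcal I$ contains a row $(1,-\lambda,-\mu)$ with $\lambda,\mu>0$.
\end{lemma}

\begin{proof}
We begin with three facts about single inequalities.
\begin{enumerate}[(a)]
\item The median preserves every inequality in at most two variables, because it is monotone and commutes with all affine maps of $\R$.
\item The minimum preserves every inequality with at most one positive coefficient.
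\item The second smallest of $k+1$ points preserves bounds, inequalities $x\ge\theta y+\beta$ with $\theta>0$, and inequalities in at most $k$ variables whose coefficients are all negative.
\end{enumerate}
For the last part of (c), at most one of the $k+1$ points lies below the second smallest in any given coordinate. So one of the points dominates the result in all the coordinates concerned.

\emph{Case 1: all members of $\Gamma$ are closed under minima.} Then so are all expressible sets. For $a_1,a_2>0$, the points $\pm(a_2,-a_1)$ satisfy $a_1x+a_2y=0$, while their minimum violates $a_1x+a_2y\ge0$. Hence no row in $\mathcal I$ has two positive entries, and each row in $\mathcal E$ has entries of opposite signs. Since (T2) fails, Lemma~\ref{lem:rows}(i) and (c) give a row in $\mathcal I$ with one positive entry and at least two negative entries. Deleting entries and rescaling gives $(1,-\lambda,-\mu)$.

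Since (T4) fails, some $R\in\Gamma$ does not split. Let $r\le0$ and $x'\le x''$ witness this, and let $E=\supp r$ have complement $G$. Thus $(x'_G,x''_E)\notin R$. For large $t$,
\[
(x'_G,\,x''_E+tr_E)=\min(x',x''+tr)\in R.
\]
Lemma~\ref{lem:switch}, with $q=x'_G\le p=x''_G$, gives a lower switch.

\emph{Case 2: all members of $\Gamma$ are closed under maxima.} Apply Case 1 to $-\Gamma$.

\emph{Case 3: neither holds.} By Lemma~\ref{lem:rows}(i) and (ii), fact (b) and its mirror image, $\mathcal I\cup\mathcal E$ contains a row of two positive entries and a row of two negative entries. By Lemma~\ref{lem:rows}(iii), any entry of a row in $\mathcal I$ can then be replaced by one of the opposite sign. Since (T1) fails, (a) shows that $\mathcal I$ contains a row of length three. Hence it contains rows with each of the sign patterns $(+,-,-)$ and $(-,+,+)$. Since (T3) fails, Lemma~\ref{lem:product} gives a switch. Use $\Gamma$ if it is a lower switch and $-\Gamma$ otherwise.
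\end{proof}

Let $\Sigma$ be the set of finite sequences from $\N$. Write $sn$ for $s$ followed by $n$, and $s|l$ for the first $l$ terms of $s$. A \emph{tree} is a nonempty subset of $\Sigma$ that is closed under initial segments. It is \emph{well-founded} if it has no infinite branch. The trees form a compact subset of $\{0,1\}^\Sigma$.

\begin{prop}\label{prop:wild}
Suppose that $\Gamma$ is not tame. Then there are feasible $\Gamma$-programs, indexed by the trees $T$, with the following properties. They differ only in the right-hand sides of bounds, and these depend continuously on $T$. The optimal value is $0$ if $T$ is well-founded and $-1$ otherwise.
\end{prop}

\begin{proof}
Replacing $x$ by $-x$ if necessary, take a lower switch $B\subseteq[-1,0]\times\R^m$ and a row $(1,-\lambda,-\mu)\in\mathcal I$ from Lemma~\ref{lem:cases}. By Lemma~\ref{lem:rows}(ii), $\mathcal I$ contains $(1,-\lambda)$ and $(1,-\lambda-\mu)$. So it contains $(1,-\theta)$ for some positive $\theta\neq1$. By Lemma~\ref{lem:rows}(iii), we may multiply $\lambda$ or $\mu$ by any positive integer power of $\theta$. This gives rows
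\[
(1,-\lambda_n,-\mu_n)\in\mathcal I,\qquad\lambda_n,\mu_n>0,\qquad\lambda_n/\mu_n\to\infty.
\]
Put $\rho_\emptyset=1$, $\rho_{sn}=\lambda_n\rho_s$ and $N_{sn}=\rho_s\lambda_n/\mu_n$. For each $s$, we have $N_{sn}\to\infty$ as $n\to\infty$.

For $s\in\Sigma$ and $n\in\N$, take variables $z_s,w_{sn}\in\R$ and $y_s\in\R^m$. Impose the expressible constraints
\[
0\le z_s\le\rho_s,\qquad(w_{sn},y_s)\in N_{sn}B,\qquad z_{sn}\ge\lambda_nz_s+\mu_nw_{sn}.
\]
The last of these is needed only on a box, because $-N_{sn}\le w_{sn}\le0$. In terms of $\zeta_s=z_s/\rho_s$ and $\omega_{sn}=w_{sn}/N_{sn}$, the constraints read
\begin{equation}\label{eq:tree}
0\le\zeta_s\le1,\qquad(\omega_{sn},\,y_s/N_{sn})\in B,\qquad\zeta_{sn}\ge\zeta_s+\omega_{sn}.
\end{equation}

Given $T$, let $\chi_T(s)=1$ if some $t\in T$ of the same length as $s$ satisfies $t\le s$ termwise, and let $\chi_T(s)=0$ otherwise. Only finitely many $t$ are involved, so $\chi_T(s)$ is continuous in $T$. Add the bounds $z_s\le\rho_s\chi_T(s)$ and minimize $-z_\emptyset$. The program is feasible, since all the displayed variables may be zero.

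Suppose that $T$ has an infinite branch $f$. Let $\zeta_s=1$ if $s$ dominates termwise the initial segment of $f$ of the same length, and let $\zeta_s=0$ otherwise. Put $\omega_{sn}=\zeta_{sn}-\zeta_s\in\{-1,0\}$. For each $s$, only finitely many $\omega_{sn}$ equal $-1$. By (S2), a large multiple $y_s$ of $r$ therefore satisfies \eqref{eq:tree} for all $n$. The optimal value is $-1$.

Conversely, suppose that a feasible solution has $\zeta_\emptyset>0$. For each $s$ we have $y_s/N_{sn}\to0$. Since $B$ is closed, (S1) gives $\omega_{sn}\to0$. Hence
\[
\liminf_{n\to\infty}\zeta_{sn}\ge\zeta_s.
\]
So there is an infinite sequence $g$ with $\zeta_{g|l}>0$, and thus $\chi_T(g|l)=1$, for all $l$. The members of $T$ that are dominated termwise by $g$ form an infinite, finitely branching tree. By K\H{o}nig's lemma, $T$ has an infinite branch.
\end{proof}

We can now answer Question~\ref{q1}.

\begin{theorem}\label{thm:main}
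Let $k\ge2$, and let $\Gamma$ be a family of nonempty closed convex sets, each in at most $k$ variables. Let $\delta=0$ if they are all polyhedra, and $\delta=1$ otherwise.
\begin{enumerate}[(i)]
\item Suppose that $\Gamma$ is tame. Then a $\Gamma$-program is infeasible if and only if $-1\in C_{k+1+\delta}$. Every feasible $\Gamma$-program has $v_{k+1+\delta}=v$, and the dual value is attained when it is finite.
\item Suppose that $\Gamma$ is not tame. Then there is a family of feasible $\Gamma$-programs with optimal values in $\{-1,0\}$, differing only in the right-hand sides of bounds, such that no Borel dual and no limiting dual of countable order is exact for all of them.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $F$ with $\phi\in Z_F$. Apply Proposition~\ref{prop:tame} and Lemma~\ref{lem:basic}(ii), with $f=\phi-v$ when $v$ is finite. If $v=-\infty$, weak duality suffices.

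For (ii), take the programs of Proposition~\ref{prop:wild}. Recall that a subset of a Polish space is \emph{analytic} if it is a projection of a Borel subset of its product with a Polish space. Analytic sets are closed under countable unions, countable intersections, projections and Borel preimages. The set of well-founded trees is not analytic. For these facts see \cite[Sections 14 and 27.A]{kechris}.

If a dual were exact for all our programs, the well-founded trees would be exactly those for which its value exceeds $-1/2$. For a Borel dual, the latter set is analytic by definition. For a limiting dual, identify $f\in Z$ with its sequence of coefficients and consider
\[
\{(T,f):f\in C_\alpha\text{ for the program of }T\}.
\]
For $\alpha=0$, this is a countable union of projections of closed sets. Membership in $C_{\alpha+1}$ means that, for some finite $F$, there is a sequence in $C_\alpha\cap Z_F$ converging to $f$. At countable limit ordinals we take countable unions. By induction, the displayed set is analytic for every countable $\alpha$, and hence so is $\{T:v_\alpha>-1/2\}$. In both cases we have a contradiction.
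\end{proof}

\begin{remark}
Part (ii) makes no claim about algebraic Lagrangian duals over proper subspaces of $\R^\N$ adapted to the data, such as the dual that is shown to be exact for semi-infinite programs in \cite[Theorem 4.1]{bmr17}. With infinitely many variables, feasibility of a functional in such a dual is a condition on all $x\in\R^\N$, and it need not be Borel.
\end{remark}

\begin{example}
The family of all nonempty closed convex subsets of the plane satisfies (T1). The nonempty compact convex subsets of $\R^k$, together with all lines $x=\theta y$ with $\theta\ne0$, satisfy (T3). The set
\[
R=\{(x,y,z):x\ge y+z,\ y\ge0,\ z\ge0\}
\]
satisfies (T4), since it has no nonzero nonpositive recession direction.

Adding the half-plane $x\ge y$ to $\{R\}$ gives a family that is not tame. Indeed, the half-plane rules out (T3), (T4) and the mirror image of (T4). The points $(1,1,0)$, $(1,0,1)$ and $(2,1,1)$ of $R$, suitably repeated, produce $(1,1,1)\notin R$ under each of the remaining three operations. \hfill$\triangleleft$
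\end{example}

\section{Duality gaps for finitely many rows}

Let $\mathcal A$ be a finite nonempty set of rows, each of length at least two, and let $k$ be the greatest length. An \emph{$\mathcal A$-program} consists of bounds and inequalities
\[
a_1x_{j_1}+\dots+a_mx_{j_m}\ge\beta,\qquad a\in\mathcal A,\quad\beta\in\R.
\]
It is a $\Gamma$-program for the half-spaces $\{x:a^\top x\ge0\}$, $a\in\mathcal A$.

A \emph{gain row} has two entries of opposite signs. It expresses $x\ge\theta y+\beta$ for some $\theta>0$, called its \emph{gain}. Call $\mathcal A$ \emph{narrow} if $k=2$, or if all entries of all rows other than the gain rows have one common sign. Call $\mathcal A$ \emph{lossless} if
\begin{enumerate}[(L1)]
\item every row is a multiple of $(\pm1,\pm1)$; or
\item all entries of all rows other than the multiples of $(1,-1)$ have one common sign.
\end{enumerate}
Lossless sets are narrow. By facts (a) and (c) in the proof of Lemma~\ref{lem:cases}, a narrow set satisfies (T2), possibly after negation.

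\begin{lemma}\label{lem:upper}
If $\mathcal A$ is narrow, then $v_{k-1}=v$ for every feasible $\mathcal A$-program.
\end{lemma}

\begin{proof}
Assume (T2), let $\phi\in Z_F$, and take real numbers $\gamma>v_{k-1}$ and $\epsilon>0$. Fix $j\in F$. By Lemma~\ref{lem:basic}, the closed intervals $\cl\pi_{\{j\}}L_G^{k-2}$ decrease, as $G$ grows, to the nonempty interval $L^{k-1}_{\{j\}}$. Their endpoints therefore converge to its endpoints. So there is a finite $G\supseteq F$ such that, for all $u\in L_G^{k-2}$ and $j\in F$, the distance from $u_j$ to $L_{\{j\}}^{k-1}$ is less than $\epsilon$.

Since $\phi-\gamma\notin C_{k-1}$, Lemma~\ref{lem:basic}(ii) gives $u\in L_G^{k-2}$ with $\phi(u)<\gamma$. Put $F_0=\emptyset$, $w=k$ and $U_j=(u_j-\epsilon,u_j+\epsilon)$ for $j\in F$. Condition \eqref{eq:box} holds for $I=\emptyset$ by feasibility, and for $|I|=1$ by the choice of $G$. For $|I|\ge2$ it holds because $\pi_Iu\in L_I^{k-2}\subseteq L_I^{k-|I|}$.

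Lemma~\ref{lem:helly} now gives $x\in K$ with $|x_j-u_j|\le\epsilon$ for $j\in F$. Thus $v\le\gamma+\epsilon\|\phi\|_1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lossless}
If $\mathcal A$ is lossless, then $v_0=v$ for every feasible $\mathcal A$-program.
\end{lemma}

\begin{proof}
In case (L1), Fourier--Motzkin elimination produces only constant inequalities, bounds and inequalities $\pm x_i\pm x_j\ge\beta$, up to scaling.

In case (L2), assume that the common sign is negative. Consider the class of bounds, inequalities $x_i-x_j\ge\beta$, and inequalities $\sum_{l\in J}a_lx_{j_l}\ge\beta$. Here $a\in\mathcal A$ is a negative row, $J$ is a set of its positions, and the $j_l$ need not be distinct. A variable $x_i$ has a positive coefficient only in $x_i\ge\beta$ or $x_i\ge x_j+\beta$. Eliminating it amounts to substituting these right-hand sides for $x_i$, which preserves the class.

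In both cases, for each finite $F$ there is a finite set $H_F\subseteq Z_F$ of linear functions, independent of $n$, such that
\[
\pi_FP_n=\{u:h(u)\ge\beta_n(h)\text{ for }h\in H_F\},\qquad\beta_n(h)=\inf_{P_n}h.
\]
By feasibility, $\beta_n(h)$ increases to some $\beta(h)<\infty$. Hence $L_F^0=\bigcap_n\pi_FP_n$ is the polyhedron given by $h\ge\beta(h)$ for $h\in H_F$. By Farkas' lemma, any $f\in Z_F$ that is nonnegative on $L_F^0$ is a nonnegative combination of $1$ and the functions $h-\beta(h)$ with $\beta(h)$ finite. Also $h-\beta_n(h)\in C_0$ whenever $\beta_n(h)$ is finite. Therefore
\begin{equation}\label{eq:eps}
f+\epsilon\in C_0\quad\text{for all }\epsilon>0.
\end{equation}

In particular, \eqref{eq:eps} holds for every $f\in C_1$, so $L_F^1=L_F^0$ for all $F$. By Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:tame}, $L_F^0=L_F^k=\cl\pi_FK$. If $v$ is finite, apply \eqref{eq:eps} to $f=\phi-v$. If $v=-\infty$, use weak duality.
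\end{proof}

\begin{lemma}\label{lem:lower}
If $\mathcal A$ is narrow but not lossless, then some feasible $\mathcal A$-program has $v_{k-2}<v=0$.
\end{lemma}

\begin{proof}
First we express $x\ge\theta y$, for some positive $\theta\neq1$, by finitely many constraints. This is immediate if some gain differs from $1$. Otherwise $k=2$, and up to scaling $\mathcal A$ contains $(1,\sigma)$ and $(-1,-\tau)$, where $\sigma,\tau>0$ are not both $1$. Combine $x+\sigma u\ge0$ with $u+\tau y\le0$ or with $\tau u+y\le0$. This gives the gains $\sigma\tau$ and $\sigma/\tau$, one of which differs from $1$.

If $k=2$, impose $x\ge\theta^ny$ for all $n$, using a separate finite chain for each $n$. Minimize $x$ if $\theta<1$, and $-y$ if $\theta>1$. The optimal value is $0$. Every finite subsystem is unbounded, so $v_0=-\infty$.

Let $k\ge3$. We may assume that $\mathcal A$ contains $(-c_0,\dots,-c_{k-1})$ with all $c_l>0$, and a gain row with gain $\theta\ne1$. Put $\eta=\min(\theta,1/\theta)$. Take variables $x$ and $y_t$, for $t\in\Sigma$ of length $|t|\le k-2$. For $|s|\le k-1$, define
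\[
g_s=-c_0x-\sum_{l=1}^{|s|}c_l\,\eta^{s_l}\,y_{s|(l-1)}.
\]
Consider the program
\begin{equation}\label{eq:depth}
\inf\ -x\qquad\text{s.t.}\qquad x\le1,\qquad g_s\ge0\quad(|s|=k-1).
\end{equation}
Zero is feasible. Since $g_{tn}\to g_t$ as $n\to\infty$, successive limits give $g_\emptyset\ge0$, that is, $x\le0$. So the optimal value is $0$.

Let $D_m$ be the cone generated by $1$, $1-x$ and the $g_s$ with $|s|\ge k-1-m$. We show that $C_m\subseteq D_m$ for \eqref{eq:depth} when $m\le k-2$. This is clear for $m=0$. Suppose that it holds for some $m<k-2$. No generator has a positive coefficient on any $y_t$, so these variables cannot cancel. Hence a member of $D_m\cap Z_F$ uses only $1$, $1-x$ and functions $g_{tn}$ for which $y_t$ is in $F$ and $|t|\ge k-2-m$. Each $g_{tn}$ is a convex combination of $g_{t1}$ and $g_t$. Thus $D_m\cap Z_F$ lies in a finitely generated, and hence closed, subcone of $D_{m+1}$. This completes the induction.

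Every $g_s$ that generates $D_{k-2}$ has a negative coefficient on $y_\emptyset$. So $-x-\gamma\in D_{k-2}$ forces $\gamma\le-1$, and $v_{k-2}\le-1$ for \eqref{eq:depth}.

Finally, we turn \eqref{eq:depth} into an $\mathcal A$-program. Up to a positive factor, each constraint $g_s\ge0$ has the form $\sum_lc_l\theta^{m_l}\xi_l\le0$, where the $\xi_l$ are its variables and the $m_l\ge0$ are integers. Write $u_l^0=\xi_l$ and replace the constraint by
\[
u_l^i\ge\theta u_l^{i-1}\quad(1\le i\le m_l),\qquad\sum_lc_lu_l^{m_l}\le0,
\]
with new variables $u_l^i$ for $i\ge1$. The optimal value is unchanged. The substitution $u_l^i\mapsto\theta^i\xi_l$ sends each new constraint to zero or to a positive multiple of an old one. It also maps each $Z_F$ linearly into some $Z_{F'}$. It therefore maps the new cones $C_m$ into the old ones, and $v_{k-2}\le-1$ still holds.
\end{proof}

These lemmas answer Question~\ref{q2}.

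\begin{theorem}\label{thm:rows}
Let $\mathcal A$ be a finite nonempty set of rows of length at least two, and let $k$ be the greatest length.
\begin{enumerate}[(i)]
\item The finite support dual is exact for all feasible $\mathcal A$-programs if and only if $\mathcal A$ is lossless.
\item If $\mathcal A$ is narrow but not lossless, the least order of a limiting dual that is exact for all feasible $\mathcal A$-programs is $k-1$.
\item If $\mathcal A$ is not narrow, the conclusion of Theorem~\ref{thm:main}(ii) holds for $\mathcal A$-programs.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Part (i) follows from Lemma~\ref{lem:lossless}, (ii) and (iii).

For (iii), we have $k\ge3$, and we check that the family of half-spaces is not tame. Since $-\mathcal A$ is not narrow either, it suffices to rule out (T1)--(T4). Coordinates that are not displayed below are zero.

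None of the half-spaces is rigid or a nontrivial product, so (T3) fails. For a row of length at least three, use the coordinates $a_ix_i$. The three permutations of $(2,-1,-1)$ lie in the half-space, but their median does not. So (T1) fails.

Each of (T2) and (T4) implies closure under minima. For (T2), take two copies of one point and $k-1$ copies of another. Closure under minima forces every row to have at most one positive entry. Since $\mathcal A$ is not narrow, some row then has one positive entry and at least two negative entries. After positive rescaling of the coordinates, it gives $x\ge y+z$. The points $(1,1,0)$, $(1,0,1)$ and $k-1$ copies of $(2,1,1)$ violate (T2). The direction $r=(0,-1,0)$ and the points $x'=0$ and $x''=(1,1,0)$ violate (T4).
\end{proof}

\begin{example}
Allow bounds throughout, and let $\beta$ be arbitrary. For feasible programs with constraints $x\ge y+\beta$ and $x_1+\dots+x_k\le\beta$, the finite support dual is exact. If the first type is changed to $x\ge y/2+\beta$, then exactly $k-1$ nested limits are needed. Thus every finite order occurs, and the order in Theorem~\ref{thm:main}(i) cannot be lowered below $k-1$. We do not claim that $k+1+\delta$ is optimal.

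In contrast, consider the Bellman inequality $x\ge\theta(y+z)/2+\beta$, with two equally likely successor states and any fixed discount factor $\theta\in(0,1]$. This single row is not narrow. Programs built from it therefore include a family for which no Borel dual is exact. \hfill$\triangleleft$
\end{example}

\appendix

\section{Details on Lemma~\ref{lem:rows}(i)}\label{ap:rows}

Translate $R\in\Gamma$ so that $0$ is in its relative interior, and let $V$ be its linear span. For any box $X$, we have $tR\cap X=V\cap X$ for large $t$. So $V\cap X$ is expressible.

We first describe $V$. The space $V^\perp$ is spanned by its nonzero vectors of minimal support. Let $c$ be one of them, with support $J$. By minimality, $\pi_JV=\{x:c_J^\top x=0\}$. Bounded subsets of $\pi_JV$ lift to bounded subsets of $V$. After a translation, every equation $c_J^\top x=\beta$ is therefore expressible on every box. If $|J|=1$, the equation is a pair of bounds. If $|J|=2$, then $c_J\in\mathcal E$.

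If $|J|\ge3$, number the coordinates so that $1,2,3\in J$. Fixing unused variables at zero, we can express
\[
c_1x_1+c_2u=0,\qquad c_1x_1'+c_2u+c_3u'=0,\qquad c_3u'\ge0
\]
on arbitrarily large boxes. Projecting out $u$ and $u'$ leaves $c_1x_1'\le c_1x_1$. Combine this with the equation $c_J^\top x=\beta$ in which $x_1'$ replaces $x_1$, and project out $x_1'$. The result is $c_J^\top x\ge\beta$. Hence $c_J\in\mathcal I$, and likewise $-c_J\in\mathcal I$. Thus $V$ has a description of the required kind.

It remains to describe $R$ within $V$, and we may assume that $V\neq\{0\}$. Choose a set $I$ of coordinates such that $\pi_I$ maps $V$ bijectively onto $\R^I$. Then $R'=\pi_IR$ is closed, expressible and full-dimensional. By \cite[Theorem 18.8]{rock}, such a convex set is the intersection of its tangent half-spaces. These are the half-spaces that support it at points where the supporting hyperplane is unique.

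Consider one of them. After a translation, it is $H=\{x:a^\top x\ge0\}$ and the point of tangency is $0$. As $t$ grows, the interiors of the sets $tR'$ increase to the interior of $H$. Given a box $X$ and $n\in\N$, the compact set $(X\cap H)+a/n$ therefore lies in $t_nR'$ for some $t_n>0$. Since $t_nR'\subseteq H$,
\[
X\cap H=X\cap\bigcap_{n\in\N}\bigl(t_nR'-a/n\bigr),
\]
which is expressible. Translation gives all right-hand sides, and projection removes the coordinates in which $a$ vanishes. So the nonzero entries of $a$ form a row in $\mathcal I$. \qed

\end{document}
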